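\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\smin}{s_{\min}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{result}{Result}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{lemma}[proposition]{Lemma}
\newenvironment{remarks}{\par\vspace{1ex}\noindent\textbf{Remarks.}\begin{itemize}\setlength\itemsep{0pt}}{\end{itemize}\par\vspace{1ex}}

\title{Large deviations beyond the spectral boundaries of\\ non-Hermitian sums in generic unitary position}
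\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\A$ and $\B$ be deterministic $N\times N$ matrices, not necessarily normal, which converge strongly (so they have no spikes) to non-scalar limits, and let $\U$ be a Haar unitary matrix. The eigenvalues of $\A+\U\B\U^*$ typically stay close to the spectrum $S$ of the free sum of the limits. We prove matching large deviation bounds, at speed $N$, for the probability that an eigenvalue lies in a given region outside $S$. The holes of $S$ are included. The rate function is $V-\ell$, where $\ell$ is twice the logarithmic potential of the Brown measure and $V$ is given by an explicit finite-dimensional variational formula. We also prove that $V>\ell$ off $S$ and that $V=\ell$ on $S$, apart from finitely many points. The spectral boundary is thus the boundary of a contact set, as it is for a two-dimensional Coulomb gas. We obtain the same results for $\A$ plus a complex elliptic Ginibre matrix, and we compute the rate function in several examples.
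\end{abstract}

The typical position of the spectrum of a non-Hermitian sum $\A+\B$, with $\B$ rotationally invariant, has been studied through free probability since the works of Haagerup and Larsen~\cite{HL}, Biane and Lehner~\cite{BL} and Lehner~\cite{Leh}. Detailed descriptions exist when $\B$ is elliptic or bi-invariant~\cite{Zh,BZ,HH}. For general $\B$, Bousseyroux and Potters~\cite{BP1} used the replica formalism of~\cite{BP2} to derive equations for two types of spectral boundaries. One of their motivations is stability: a linear system is stable as long as no eigenvalue crosses a given line or circle. Since one eigenvalue suffices to destroy stability, one needs to know both where the boundary lies and how likely an eigenvalue is to be found beyond it.

For Hermitian $\A$ and $\B$ without outliers, Guionnet and Ma\"ida~\cite{GM20} answered the second question for the largest eigenvalue. The non-Hermitian answers known to us concern special ensembles. They cover Coulomb gases, including the Ginibre and elliptic ensembles~\cite{CMV,XZ,BLO}, finite-rank deformations of the Ginibre ensemble~\cite{Fy}, and matrices with i.i.d.\ entries~\cite{Han}. For rotationally invariant models with no explicit eigenvalue density, Bousseyroux and Potters~\cite{BP3} raise the problem and formulate conjectures, based on a saddle-point study of spherical integrals.

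In this paper we solve the one-eigenvalue problem for $\A+\U\B\U^*$, where $\U$ is Haar unitary and $\A$, $\B$ converge strongly to arbitrary non-scalar limits. We assume neither normality nor any regularity of the boundary, and the formula involves no choice of branch. The proof does not use spherical integrals. It counts approximate eigenvectors, which is a softened form of the Kac--Rice approach of Fyodorov~\cite{Fy}. Such a count only controls the pseudospectrum, and an approximate eigenvector of a non-normal matrix need not signal a nearby eigenvalue. The second half of the proof closes this gap. The two types of~\cite{BP1} appear there as two regimes of the resolvent.

We use the following notation. The operators $a$ and $b$ are $*$-free in a von Neumann algebra with a faithful normal tracial state $\tau$. We write $|x|^2=x^*x$ and $\tr=N^{-1}\operatorname{Tr}$, and $\smin$ is the smallest singular value. Inner products are linear in the second variable. A sequence $\A=\A_N$ \emph{converges strongly} to $a$ if $\tr p(\A)\to\tau(p(a))$ and $\|p(\A)\|\to\|p(a)\|$ for every $*$-polynomial $p$. We set
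\begin{equation}
S=\spec(a+b),\qquad \ell(z)=\tau\log|a+b-z|^2=2\int\log|z-w|\,d\mu(w),
\end{equation}
where $\mu$ is the Brown measure of $a+b$. As in~\cite{BP1}, $h_a(z)=\tau(|z-a|^{-2})$.

\section{Main results}

To a unit vector $v$ we attach the mean and the variance of $\A$ in that vector,
\begin{equation}
m_\A(v)=\langle v,\A v\rangle,\qquad s_\A(v)=\|\A v\|^2-|m_\A(v)|^2 .
\end{equation}
We will see that, for $v$ uniform on the sphere, this pair has the rate function
\begin{equation}\label{defJ}
J_a(m,s)=\sup_q\bigl\{\tau\log q(a)+1-q(m,s)\bigr\}.
\end{equation}
Here $q(a)=q_0+q_1a+\bar q_1a^*+q_2\,a^*a$ and $q(m,s)=q_0+2\Re(q_1m)+q_2(|m|^2+s)$. The supremum is over all $q_0,q_2\in\mathbb R$ and $q_1\in\C$ for which $q(a)$ is positive and invertible. We define the \emph{potential}
\begin{equation}\label{defV}
V(z)=\inf_{m\in\C,\ s>0}\bigl\{J_a(m,s)+J_b(z-m,s)+\log s\bigr\}.
\end{equation}
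Finally, let $S_0$ be the set of sums $\alpha+\beta$ such that the projections onto $\ker(a-\alpha)$ and $\ker(b-\beta)$ have traces adding up to at least $1$. For non-scalar $a$ and $b$, it is a finite subset of $S$ (Lemma~\ref{lem:compact}). The following result is proved in Appendix~\ref{app1}.

\begin{result}\label{res1}
Let $\A$ and $\B$ be deterministic and converge strongly to $a$ and $b$, neither of which is a scalar. Let $\M=\A+\U\B\U^*$, with $\U$ Haar distributed on $\mathrm U(N)$.
\begin{itemize}
\item \textbf{Spectral boundary.} We have $V=\ell$ on $S\setminus S_0$ and $V>\ell$ on $\C\setminus S$.
\item \textbf{Large deviations.} Put $I=V-\ell$ on $\C\setminus S$ and $I=0$ on $S$. Then $I$ is lower semicontinuous. For every closed set $K\subset\C$ and every open set $O\subset\C\setminus S$,
\begin{align}
\limsup_{N\to\infty}\frac1N\log\PP(\M\text{ has an eigenvalue in }K)&\le-\inf_K I,\label{UB}\\
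\liminf_{N\to\infty}\frac1N\log\PP(\M\text{ has an eigenvalue in }O)&\ge-\inf_O I.\label{LB}
\end{align}
\end{itemize}
\end{result}

\begin{remarks}
\item The result gives the probability of instability. For all but countably many $x>\max\Re S$,
\begin{equation}
\lim_{N\to\infty}\frac1N\log\PP\Bigl(\max_i\Re\lambda_i(\M)\ge x\Bigr)=-\inf_{\Re z\ge x}I(z)<0 .
\end{equation}
Indeed, the right side is monotone in $x$, and \eqref{UB} and \eqref{LB} agree at its continuity points. The same argument applies to the spectral radius.

\item If $S_0$ is empty, then $V$ is lower semicontinuous and bounded below, and the first item is the Frostman condition~\cite[Theorem I.3.3]{ST}. Hence $\mu$ is the unique probability measure minimizing $\int V\,d\rho-\iint\log|z-w|\,d\rho(z)\,d\rho(w)$. One potential therefore determines the Brown measure, all the spectral boundaries, and the cost of crossing them.

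\item The function $J_a$ is finite only when $(m,|m|^2+s)$ lies in the closed Davis--Wielandt shell of $a$. So $V(z)$ is finite only when the shells of $z-a$ and $b$ meet. For matrices, this is the condition for $z$ to be an eigenvalue of $\A+\U\B\U^*$ for \emph{some} unitary $\U$~\cite{Wi,LPS}.

\item The lower bound is claimed only outside $S$. Spiked matrices, orthogonal rotations and the joint deviations of several eigenvalues are not treated.
\end{remarks}

For a random rotationally invariant $\B$ that converges strongly almost surely, Result~\ref{res1} applies conditionally on the unitary orbit of $\B$. Averaging over the orbit can change the rate. The next result, proved in Appendix~\ref{app2}, includes this average for Gaussian noise. Let $\mathbf E_\gamma$ be the complex elliptic Ginibre matrix of Definition~\ref{def:ell}, and put
\begin{equation}
Q_\gamma(w)=\frac{(\Re w)^2}{1+\gamma}+\frac{(\Im w)^2}{1-\gamma}.
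\end{equation}

\begin{result}\label{res2}
Let $\A$ be deterministic and converge strongly to $a$, and let $\M=\A+\sigma\mathbf E_\gamma$ with $\sigma>0$ and $|\gamma|<1$. Let $b$ be the limit of $\sigma\mathbf E_\gamma$. Then the conclusions of Result~\ref{res1} hold, with no exceptional set, for the potential
\begin{equation}\label{VG}
V(z)=\min_{m\in\C,\ s\ge0}\Bigl\{J_a(m,s)+\frac{s+Q_\gamma(z-m)}{\sigma^2}\Bigr\}-1+\log\sigma^2 .
\end{equation}
\end{result}

\begin{remarks}
\item For $a=0$, this is the usual Coulomb potential of the elliptic ensemble, whose upper tails are studied in~\cite{BLO}.
\item The minimizer need not be unique. Section~\ref{sub:eye} gives an example where $I$ is finite and not differentiable at the center of a hole.
\end{remarks}

Section~\ref{sec:models} evaluates the potential for some standard kinds of noise. Section~\ref{sec:examples} computes the rate function for examples whose boundaries appear in~\cite{BP1}.

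\section{Model ensembles and their potentials}\label{sec:models}

\begin{definition}[Elliptic and Ginibre noise]\label{def:ell}
Let $\mathbf H_1,\mathbf H_2$ be independent GUE matrices with entries of variance $1/N$. We set $\mathbf E_\gamma=\sqrt{(1+\gamma)/2}\,\mathbf H_1+i\sqrt{(1-\gamma)/2}\,\mathbf H_2$. The matrix $\mathbf G=\mathbf E_0$ is a complex Ginibre matrix.
\end{definition}

\begin{definition}[Unitary noise]
Unitary noise of strength $\sigma>0$ is $\U\B\U^*$ with $\B=\sigma\operatorname{diag}(e^{2\pi ik/N})_{k=1}^N$. The strong limit of $\B$ is $\sigma u$, where $u$ is a Haar unitary operator.
\end{definition}

\begin{proposition}\label{prop:pot}
For Ginibre noise $\sigma\mathbf G$, the potential \eqref{VG} equals
\begin{equation}\label{VGin}
V(z)=\sup_t\bigl\{\tau\log(|z-a|^2+t)-t/\sigma^2\bigr\}.
\end{equation}
For unitary noise and non-scalar $a$, the potential \eqref{defV} equals
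\begin{equation}\label{VU}
V(z)=\sup_t\varphi_z(t),\qquad \varphi_z(t)=\tau\log\bigl(t|z-a|^2+(1-t)\sigma^2\bigr).
\end{equation}
In both formulas, $t$ runs over all real numbers for which the operator under the logarithm is positive and invertible.
\end{proposition}

\begin{proof}
In the coordinates $(m,|m|^2+s)$, the Legendre transform of $J_a$ is the function $\Lambda$ of Lemma~\ref{lem:J}(a). Formula \eqref{VGin} is \eqref{Lambda} with $h=-|z-a|^2/\sigma^2$.

Now let $b=\sigma u$. Then $J_b(m,s)=\infty$ unless $|m|^2+s=\sigma^2$. On this surface, with $s>0$, take $q(b)=|1-\bar m u/\sigma|^2\sigma^2/s$. We have $q(m,s)=1$ and $\tau\log q(b)=\log(\sigma^2/s)$. Moreover $q(b)^{-1}$ is a Poisson kernel, which gives $b$ the mean $m$. So \eqref{defJ} and Lemma~\ref{lem:J}(a) yield $J_b(m,s)=\log(\sigma^2/s)$. Since $J_a(m,0)=\infty$ by \eqref{Jlower}, we obtain
\[
V(z)=\log\sigma^2+k(\sigma^2),\qquad k(y)=\inf\{J_a(m,s):|z-m|^2+s=y\}.
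\]
The function $k$ is convex and lower semicontinuous, with Legendre transform $t\mapsto\Lambda(t|z-a|^2)$. By \eqref{Lambda}, $k(y)$ is the supremum of $\tau\log p(|z-a|^2)+1-p(y)$ over affine functions $p$. Optimizing over the scale of $p$ gives \eqref{VU}.
\end{proof}

\section{Explicit examples}\label{sec:examples}

We use the following fact from~\cite{HL}. If $u$ is a Haar unitary that is $*$-free from $y$, then $uy$ has spectral radius $\|y\|_2=\tau(|y|^2)^{1/2}$ and its positive powers have trace zero. Hence
\begin{equation}\label{HLfact}
\|y\|_2<1\quad\Longrightarrow\quad 1-uy\text{ is invertible and }\tau\log|1-uy|=0 .
\end{equation}

\subsection{The two types of edges}

\begin{proposition}\label{prop:unit}
Consider unitary noise and a non-scalar $a$. If $z\notin\spec(a)$ and $\sigma^2h_a(z)<1$, then $z\notin S$ and $I(z)=\sup\varphi_z-\varphi_z(1)$. If $\tau(|z-a|^2)<\sigma^2$, then $z\notin S$ and $I(z)=\sup\varphi_z-\varphi_z(0)$.
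\end{proposition}

\begin{remarks}
\item The function $\varphi_z$ is concave, with $\varphi_z'(1)=1-\sigma^2h_a(z)$ and $\varphi_z'(0)=\sigma^{-2}\tau(|z-a|^2)-1$. So the two boundary equations of~\cite{BP1} say that the maximizer in \eqref{VU} equals $1$ or $0$. The rate function is what one gains by letting $t$ leave $[0,1]$.
\end{remarks}

\begin{proof}
Factor out $z-a$ from $z-a-\sigma u$ in the first case, and $\sigma u$ in the second. By \eqref{HLfact}, $z\notin S$ and $\ell(z)$ equals $\varphi_z(1)$ or $\varphi_z(0)$, respectively.
\end{proof}

\subsection{Outside the lemniscate, inside the bow tie}

\begin{proposition}
Let $a=a^*$ take the values $\pm1$ with equal weights, and consider unitary noise. Where $|z^2-1|^2>\sigma^2(|z|^2+1)$,
\begin{equation}
I(z)=-\frac12\log\Biggl(1-\frac{\bigl(|z^2-1|^2-\sigma^2(|z|^2+1)\bigr)^2}{4\sigma^4(\Re z)^2}\Biggr).
\end{equation}
In the hole $|z|^2<\sigma^2-1$,
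\begin{equation}\label{bowtie}
I(z)=-\frac12\log\Biggl(1-\frac{(\sigma^2-1-|z|^2)^2}{4(\Re z)^2}\Biggr).
\end{equation}
In both regions, $I(z)=+\infty$ if $\Re z=0$ or if the argument of the logarithm is not positive.
\end{proposition}

\begin{proof}
Here $e^{2\varphi_z(t)}=\prod_\pm\bigl(\sigma^2+t(|z\pm1|^2-\sigma^2)\bigr)$. Maximizing this quadratic shows that $V(z)-\log\sigma^2$ is the right side of \eqref{bowtie}. Now apply Proposition~\ref{prop:unit}, with $\varphi_z(1)=\log|z^2-1|$ and $|z^2-1|^2=(|z|^2+1)^2-4(\Re z)^2$.
\end{proof}

\subsection{Off the wing}

\begin{proposition}
Let $\M=\A+\sigma\mathbf G$ be as in Result~\ref{res2}. If $z\notin\spec(a)$ and $\sigma^2h_a(z)<1$, then
\begin{equation}
I(z)=\sup_{0\le t<\|(z-a)^{-1}\|^{-2}}\Bigl\{\frac t{\sigma^2}+\tau\log\bigl(1-t|z-a|^{-2}\bigr)\Bigr\}.
\end{equation}
\end{proposition}

\begin{remarks}
\item When $a$ has the Marchenko--Pastur law, this is the rate outside the ``airplane wing'' of~\cite{BP1}, with the Wishart matrix held fixed.
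\end{remarks}

\begin{proof}
By \eqref{HLfact} and the polar decomposition of a circular element, $z\notin S$ and $\ell(z)=\tau\log|z-a|^2$. Subtract this from \eqref{VGin} and change the sign of $t$. The resulting concave function is increasing at $t=0$, so negative $t$ may be dropped.
\end{proof}

\subsection{The pupil of the eye}\label{sub:eye}

\begin{proposition}
In Result~\ref{res2}, let $a$ be a Haar unitary, let $\sigma<1$, and put $\chi=|\gamma|/(1+|\gamma|)$. Then
\begin{equation}
I(0)=\begin{cases}\sigma^{-2}-1+\log\sigma^2,&\chi\le\sigma^2,\\ (1-\chi)\sigma^{-2}+\log\chi,&\chi>\sigma^2.\end{cases}
\end{equation}
In the second case, $I$ is not differentiable at $0$.
\end{proposition}

\begin{remarks}
\item The radius $\sqrt{1-\sigma^2}$ found for the hole in~\cite{BP1} does not depend on $\gamma$. The probability of finding an eigenvalue in the hole can depend on it.
\end{remarks}

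\begin{proof}
By \eqref{HLfact}, the disk $|z|^2<1-\sigma^2$ misses $S$, and $\ell=0$ there. The function $J_a$ was computed in the proof of Proposition~\ref{prop:pot}. In this disk we thus have
\[
I(z)=\min_{|m|<1}\Bigl\{-\log(1-|m|^2)+\frac{1-|m|^2+Q_\gamma(z-m)}{\sigma^2}\Bigr\}-1+\log\sigma^2 .
\]
At $z=0$, the best direction for $m$ gives $Q_\gamma(m)=(1-\chi)|m|^2$, and the best modulus satisfies $1-|m|^2=\min(1,\sigma^2/\chi)$. If $\chi>\sigma^2$, there are two minimizers $\pm m\ne0$. They give two smooth functions of $z$ that touch $I$ from above at $0$ with different gradients.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BZ} H. Bercovici and P. Zhong. The Brown measure of a sum of two free random variables, one of which is R-diagonal. arXiv:2209.12379.
\bibitem{BL} P. Biane and F. Lehner. Computation of some examples of Brown's spectral measure in free probability. \emph{Colloq. Math.} 90, 2001.
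\bibitem{BP1} P. Bousseyroux and M. Potters. Spectral boundaries of deterministic matrices deformed by rotationally invariant random non-Hermitian ensembles. arXiv:2602.16878.
\bibitem{BP2} P. Bousseyroux and M. Potters. R-transforms for non-Hermitian matrices: a spherical integral approach. arXiv:2601.09360.
\bibitem{BP3} P. Bousseyroux and M. Potters. Phase transitions in non-Hermitian spherical integrals. arXiv:2609.20685.
\bibitem{BLO} S.-S. Byun, Y.-W. Lee and S. Oh. Upper tail large deviations for extremal eigenvalues of the real, complex and symplectic elliptic Ginibre matrices. arXiv:2603.16339.
\bibitem{CM} B. Collins and C. Male. The strong asymptotic freeness of Haar and deterministic matrices. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 47, 2014.
\bibitem{CS} B. Collins and P. \'Sniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. \emph{Comm. Math. Phys.} 264, 2006.
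\bibitem{CMV} F. D. Cunden, F. Mezzadri and P. Vivo. Large deviations of radial statistics in the two-dimensional one-component plasma. \emph{J. Stat. Phys.} 164, 2016.
\bibitem{Fy} Y. V. Fyodorov. Kac--Rice inspired approach to non-Hermitian random matrices. arXiv:2506.21058.
\bibitem{GM05} A. Guionnet and M. Ma\"ida. A Fourier view on the R-transform and related asymptotics of spherical integrals. \emph{J. Funct. Anal.} 222, 2005.
\bibitem{GM20} A. Guionnet and M. Ma\"ida. Large deviations for the largest eigenvalue of the sum of two random matrices. \emph{Electron. J. Probab.} 25, 2020.
\bibitem{HL} U. Haagerup and F. Larsen. Brown's spectral distribution measure for R-diagonal elements in finite von Neumann algebras. \emph{J. Funct. Anal.} 176, 2000.
\bibitem{HT} U. Haagerup and S. Thorbj{\o}rnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group. \emph{Ann. of Math.} 162, 2005.
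\bibitem{HH} B. C. Hall and C.-W. Ho. Spectral results for free random variables. arXiv:2510.03382.
\bibitem{Han} Y. Han. Large deviations of the spectral radius of iid subgaussian random matrices. arXiv:2610.05498.
\bibitem{Leh} F. Lehner. On the computation of spectra in free probability. \emph{J. Funct. Anal.} 183, 2001.
\bibitem{LPS} C.-K. Li, Y.-T. Poon and N.-S. Sze. Eigenvalues of the sum of matrices from unitary similarity orbits. \emph{SIAM J. Matrix Anal. Appl.} 30, 2008.
\bibitem{MM} E. Meckes and M. Meckes. Spectral measures of powers of random matrices. \emph{Electron. Commun. Probab.} 18, 2013.
\bibitem{Par} F. Parraud. On the operator norm of non-commutative polynomials in deterministic matrices and iid Haar unitary matrices. \emph{Probab. Theory Related Fields} 182, 2022.
\bibitem{PV} L. Pastur and V. Vasilchuk. On the law of addition of random matrices. \emph{Comm. Math. Phys.} 214, 2000.
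\bibitem{ST} E. B. Saff and V. Totik. \emph{Logarithmic Potentials with External Fields}. Springer, 1997.
\bibitem{Sk} P. Skoufranis. On a notion of exactness for reduced free products of C$^*$-algebras. \emph{J. Reine Angew. Math.} 700, 2015.
\bibitem{Vo} D. Voiculescu. The analogues of entropy and of Fisher's information measure in free probability theory VI. \emph{Adv. Math.} 146, 1999.
\bibitem{Wi} H. Wielandt. On eigenvalues of sums of normal matrices. \emph{Pacific J. Math.} 5, 1955.
\bibitem{XZ} Y. Xu and Q. Zeng. Large deviations for the extremal eigenvalues of Ginibre ensembles. arXiv:2512.12711.
\bibitem{Zh} P. Zhong. Brown measure of the sum of an elliptic operator and a free random variable in a finite von Neumann algebra. arXiv:2108.09844.
\end{thebibliography}

\appendix
\section{APPENDICES}

\subsection{Proof of Result~\ref{res1}}\label{app1}

We rely on three standard facts.
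\begin{itemize}
\item[(F1)] If $f$ is $L$-Lipschitz on $\mathrm U(N)$ for the Hilbert--Schmidt norm, then $\PP(|f-\E f|>t)\le2e^{-cNt^2/L^2}$ with $c$ universal~\cite{MM}.
\item[(F2)] For $\eta>0$ let $\ell_\eta(z)=\tau\log(|a+b-z|^2+\eta)$, so that $\ell_\eta\downarrow\ell$ as $\eta\downarrow0$. For each $\kappa>0$ and large $N$, the quantity $\tr\log(|\M-z|^2+\eta)$ is within $\kappa$ of $\ell_\eta(z)$, except with probability $e^{-cN^2}$. This follows from asymptotic freeness and (F1), with $L=O(N^{-1/2})$.
\item[(F3)] If $\zeta\notin S$, there is $c>0$ such that $\PP(\smin(\zeta-\M)\ge c)\to1$.
\end{itemize}
Fact (F3) follows from~\cite{CM} when $(\A,\B)$ converges strongly as a pair. In general, let $f\ge0$ be a smooth bump function concentrated near $0$. By~\cite{Par}, $\E\tr f(|\zeta-\M|^2)$ changes by $o(1/N)$ when $\U$ is replaced with a Haar unitary free from $M_N(\C)$. After this replacement the trace vanishes for large $N$, because reduced free products preserve strong convergence~\cite{Sk}. So the expected number of small singular values tends to zero.

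\paragraph{One random vector.}
Let $\nu$ be the uniform probability on the unit sphere of $\C^N$. If $P$ is positive definite and $\xi$ has law $\nu$, then
\begin{equation}\label{ang}
v=P^{-1/2}\xi/\|P^{-1/2}\xi\|\quad\text{has $\nu$-density}\quad\det P\,\langle v,Pv\rangle^{-N}.
\end{equation}
This is seen by integrating a Gaussian density along rays. In particular, for $t\ge0$,
\begin{equation}\label{cheb}
\nu\bigl(\langle v,Pv\rangle\le t\bigr)\le t^N/\det P .
\end{equation}
For a state $\psi$ on the unital algebra $C^*(a)$, put $m(\psi)=\psi(a)$ and $s(\psi)=\psi(a^*a)-|\psi(a)|^2=\min_\lambda\psi(|a-\lambda|^2)$. A \emph{density} is a positive invertible $D\in C^*(a)$ with $\tau(D)=1$. We identify it with the state $\tau(D\,\cdot)$. The \emph{profile} of a unit vector $v$ is the functional $p\mapsto\langle v,p(\A)v\rangle$ on $*$-polynomials. Profiles and states are compared in the topology of pointwise convergence. The same notions apply to $b$ and $\B$.

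\begin{lemma}\label{lem:J}
\begin{itemize}
\item[(a)] For self-adjoint $h\in C^*(a)$,
\begin{equation}\label{Lambda}
\Lambda(h):=\sup_D\{\tau(Dh)+\tau\log D\}=\inf_{\lambda>\max\spec h}\{\lambda-1-\tau\log(\lambda-h)\}.
\end{equation}
Moreover, $J_a$ is the lower semicontinuous envelope of $J^\circ(m,s)=\inf\{-\tau\log D:m(D)=m,\ s(D)=s\}$.
\item[(b)] If $\mathcal U$ is a neighborhood of a density $D$, then $\liminf N^{-1}\log\nu(\text{profile}\in\mathcal U)\ge\tau\log D$.
\item[(c)] Under $\nu$, the pair $(m_\A,s_\A)$ satisfies a large deviation principle with speed $N$ and rate $J_a$.
\item[(d)] Let $s_0>0$, $J_a(m,s_0)<\infty$ and $\kappa>0$. There is $s_1\in[0,s_0)$ such that every $s\in(s_1,s_0)$ equals $s(D)$ for a density with $|m(D)-m|<\kappa$ and $-\tau\log D<J_a(m,s_0)+\kappa$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Formula \eqref{Lambda} is the variational problem behind the rank-one spherical integral~\cite{GM05}. For $q=\lambda-h$, multiplicativity of the Fuglede--Kadison determinant and Jensen's inequality give $\tau\log D+\tau\log q\le\tau(Dq)-1$. This proves ``$\le$''. If $\tau(q^{-1})=1$ for some $\lambda$, then $D=q^{-1}$ gives equality.

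Otherwise $\tau(q^{-1})<1$ for all $\lambda>\max\spec h$. Take $\lambda$ within $\kappa$ of $\max\spec h$. Since $\tau$ is faithful, there is a continuous function $D_0\ge0$ of $h$, of trace one, supported within $\kappa$ of that point. The density $D=q^{-1}+(1-\tau(q^{-1}))D_0$ satisfies $\tau(Dq)\le1+2\kappa$ and $\tau\log D\ge-\tau\log q$. This proves ``$\ge$''.

In the coordinates $(m,|m|^2+s)$, the function $J^\circ$ is convex and nonnegative, with Legendre transform $\Lambda$. By \eqref{Lambda}, its biconjugate is \eqref{defJ}. The Fenchel--Moreau theorem gives the second claim.

(b) By norm approximation we may assume that $D=p(a)$ with $p$ a self-adjoint polynomial. By strong convergence, $p(\A)$ is uniformly positive for large $N$. Use \eqref{ang} with $P=p(\A)^{-1}$. Quadratic forms in $\xi$ concentrate around normalized traces. So the profile of $v$ tends to $D$, and $\langle v,Pv\rangle\to1$, in probability. Hence $\nu(\text{profile}\in\mathcal U)\ge e^{-o(N)}\det p(\A)$.

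(c) The lower bound follows from (a) and (b). The local upper bound follows from \eqref{cheb} with $P=q(\A)$, which is uniformly positive for large $N$, and from $t\le e^{t-1}$. This suffices, since the pair stays in a compact set.

(d) By (a), choose densities with $(m(D_n),s(D_n))\to(m,s_0)$ and $-\tau\log D_n\to J_a(m,s_0)$. We may assume that $D_n$ converges to a state $\psi$. Put $T=a-m$. We construct a continuous deformation $\Phi_t$ of states, with $\Phi_0$ the identity, such that $s(\Phi_t\psi)<s_0$ for small $t>0$.

If $\min\spec T^*T<s_0$, pick a density $D'$ with $\tau(D'T^*T)<s_0$, and let $\Phi_t\phi=(1-t)\phi+tD'$.

Otherwise $T^*T\ge s_0$, so $T$ is invertible. Since $\psi(T^*T-s_0)=0$, the Cauchy--Schwarz inequality gives $\psi((T^*T-s_0)T^{-1})=0$. Thus $s_0\psi(T^{-1})=\psi(T^*)=0$. Choose $|\omega|=1$ with $\Re(\omega^2\psi(T^*T^{-1}))\ge0$. Let $x_t=1+t\omega T^{-1}$ and $\Phi_t\phi=\phi(x_t^*\cdot x_t)/\phi(x_t^*x_t)$. As $(T-t\omega)x_t=T-t^2\omega^2T^{-1}$, we get for small $t>0$
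\[
s(\Phi_t\psi)\le\frac{s_0+O(t^4)}{1+t^2\psi(|T^{-1}|^2)}<s_0 .
\]

In both cases $\Phi_t$ maps densities to densities. Uniformly in $D$, it moves $m(D)$ by $O(t)$ and increases $-\tau\log D$ by at most $O(t)$. Fix a small $t_0$ and set $s_1=s(\Phi_{t_0}\psi)$. For $s\in(s_1,s_0)$ and $n$ large, $s(\Phi_{t_0}D_n)<s<s(D_n)$. The intermediate value theorem finishes the proof.
\end{proof}

The next lemma shows that small variances play no role in \eqref{defV}.

\begin{lemma}\label{lem:compact}
The set $S_0$ is a finite subset of $S$. Let $z\notin S_0$. Suppose that $m_n+m_n'\to z$, that $t_n>0$, that $t_n\ge\max(s_n,s_n')$, and that $t_n-\min(s_n,s_n')\to0$. Then
\begin{equation}\label{liminf}
\liminf_n\bigl\{J_a(m_n,s_n)+J_b(m_n',s_n')+\log t_n\bigr\}\ge V(z).
\end{equation}
Moreover, $V(z)>-\infty$, the infimum \eqref{defV} is attained when it is finite, and $V$ is lower semicontinuous at $z$.
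\end{lemma}

\begin{proof}
Let $p_\alpha$ and $p'_\beta$ be the traces of the two kernel projections. They are less than $1$, and each family has sum at most $1$. If $p_\alpha+p'_\beta\ge1$, one of the two is at least $1/2$, which leaves finitely many pairs. In that case the two free projections have a product of norm $1$. This provides approximate null vectors of $a+b-\alpha-\beta$, so $S_0\subset S$.

Since $J_a$ and $J_b$ have bounded domains, we may assume that $m_n\to\alpha$, $m_n'\to\beta$ and $t_n\to t$. If $t>0$, lower semicontinuity of $J_a$ and $J_b$ gives \eqref{liminf}. To treat $t=0$, take $q(a)=(|a-m|^2+t')/(2t')$ in \eqref{defJ}. This gives
\begin{equation}\label{Jlower}
J_a(m,s)\ge\tau\log(1+|a-m|^2/t')-\log2\qquad(t'>0,\ t'\ge s).
\end{equation}
So if $t=0$, then $J_a(m_n,s_n)\ge(1-p_\alpha-o(1))\log(1/t_n)$, and likewise for $b$. Since $p_\alpha+p_\beta'<1$, the expression in \eqref{liminf} tends to $+\infty$. The remaining claims follow by applying this argument to minimizing sequences.
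\end{proof}

\paragraph{Counting approximate eigenvectors.}
For an $N\times N$ matrix $T$, let $Z_\eps(T)=\nu(\|Tv\|\le\eps)$.

\begin{lemma}\label{lem:vol}
For all $\eps,\eta>0$,
\begin{equation}\label{volup}
Z_\eps(T)\le\frac{(\eps^2+\eta)^N}{\det(T^*T+\eta)} .
\end{equation}
If $N\ge4$, $0<\kappa\le1/4$ and $\smin(T)^2\le\kappa\eps^2$, then
\begin{equation}\label{vollow}
Z_\eps(T)\ge\frac\kappa{10}\,\frac{\bigl((1-2\kappa)\eps^2\bigr)^N}{\det(T^*T+\eps^2)} .
\end{equation}
\end{lemma}

\begin{proof}
The first bound is \eqref{cheb}. For the second, let $e_1$ be a unit eigenvector of $T^*T$ for its smallest eigenvalue. Let $P$ equal $\eps^2/N$ on $e_1$ and $T^*T+\eps^2$ on $e_1^\perp$. Then $T^*T\le P+\kappa\eps^2$ and $\det P\le\det(T^*T+\eps^2)$.

Sample $v$ as in \eqref{ang}, and put $t=|\langle e_1,\xi\rangle|^2$. We have
\[
\eps^2/\langle v,Pv\rangle=\eps^2\langle\xi,P^{-1}\xi\rangle=Nt+(1-t)y,
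\]
where $y\in[0,1]$ is independent of $t$. Given $y$, the event $(1-2\kappa)\eps^2\le\langle v,Pv\rangle\le(1-\kappa)\eps^2$ corresponds to an interval of values of $t$. This interval lies in $[0,2/N]$ and has length at least $\kappa/N$. On it, $t$ has density $(N-1)(1-t)^{N-2}\ge(N-1)e^{-2}$. So the event has probability at least $\kappa/10$. It implies $\|Tv\|\le\eps$, and \eqref{ang} gives \eqref{vollow}.
\end{proof}

We now average $Z_\eps:=Z_\eps(\M-z)$ over $\U$. Under $\PP\otimes\nu$, the vectors $v$ and $w=\U^*v$ are independent and uniform. Write
\[
\A v=m_\A v+\sqrt{s_\A}\,v',\qquad \B w=m_\B w-\sqrt{s_\B}\,w',
\]
with unit vectors $v'\perp v$ and $w'\perp w$. Given $(v,w)$, the vector $\theta=\U w'$ is uniform on the unit sphere of $v^\perp$, and
\begin{equation}\label{decomp}
(\M-z)v=(m_\A+m_\B-z)v+\sqrt{s_\A}\,v'-\sqrt{s_\B}\,\theta .
\end{equation}
Let $\pi_\eps(v,w)$ be the conditional probability that this vector has norm at most $\eps$. Then $\E Z_\eps=\E\pi_\eps$.

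The squared norm of \eqref{decomp} is at least $\max(s_\A,s_\B)(1-|\langle v',\theta\rangle|^2)$. With $t=\max(s_\A,s_\B,\eps^2)$, this gives
\begin{equation}\label{piup}
\pi_\eps\le(\eps^2/t)^{N-2}\,\mathbf 1\bigl\{|m_\A+m_\B-z|\le\eps,\ |\sqrt{s_\A}-\sqrt{s_\B}|\le\eps\bigr\}.
\end{equation}
For a lower bound, recall that a spherical cap of angular radius $\alpha<\pi/2$ has measure $(\sin\alpha)^{2N}e^{o(N)}$. Let $\eps^2<s$ and $\kappa>0$. If $(m_\A+m_\B,s_\A,s_\B)$ is close to $(z,s,s)$, the allowed $\theta$ include a cap around $v'$ with $2\sin(\alpha/2)$ close to $\eps/\sqrt s$. So in a neighborhood of $(z,s,s)$, and for large $N$,
\begin{equation}\label{pilow}
\pi_\eps\ge e^{-\kappa N}\Bigl[\frac{\eps^2}s\Bigl(1-\frac{\eps^2}{4s}\Bigr)\Bigr]^N .
\end{equation}

\paragraph{The upper bound and the contact set.}
Let $z\notin S_0$. By \eqref{piup}, Lemma~\ref{lem:J}(c), Varadhan's lemma and \eqref{liminf},
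\[
\limsup_{\eps\to0}\limsup_N\frac1N\log\bigl(\eps^{-2N}\E Z_\eps\bigr)\le-V(z).
\]
Combine this with \eqref{vollow}, (F2) and Markov's inequality. Letting $\kappa\to0$ and then $\eps\to0$, we obtain
\begin{equation}\label{pseudo}
\lim_{\delta\to0}\limsup_N\frac1N\log\PP(\smin(\M-z)\le\delta)\le\ell(z)-V(z).
\end{equation}
An eigenvalue within $\delta$ of $z$ forces $\smin(\M-z)\le\delta$, and all eigenvalues lie in a fixed disk. A finite covering now proves \eqref{UB}. At points of $S$ we simply bound the probability by $1$.

If $z\in S$, then $0$ is in the support of the law of $|a+b-z|$. By asymptotic freeness, the probability in \eqref{pseudo} then tends to $1$. Hence $V\le\ell$ on $S\setminus S_0$.

In the other direction, \eqref{volup} and (F2) give, for any events $G=G_N$,
\[
\E[\mathbf 1_GZ_\eps]\le\PP(G)(\eps^2+\eta)^Ne^{-N(\ell_\eta(z)-\kappa)}+e^{-cN^2}.
\]
We let $N\to\infty$, then $\kappa,\eta\to0$, and then $\eps\to0$. For every $z$ and every real $W$, this shows that
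\begin{equation}\label{transfer}
\liminf_{\eps\to0}\liminf_N\frac1N\log\bigl(\eps^{-2N}\E[\mathbf 1_GZ_\eps]\bigr)\ge-W
\quad\Longrightarrow\quad
\liminf_N\frac1N\log\PP(G)\ge\ell(z)-W .
\end{equation}
When $G$ is the whole space, Lemma~\ref{lem:J}(c) and \eqref{pilow} give the hypothesis for any finite $W=J_a(m,s)+J_b(z-m,s)+\log s$. So $V\ge\ell$ everywhere, and $V=\ell$ on $S\setminus S_0$. Since $\ell$ is continuous off $S$, Lemma~\ref{lem:compact} shows that $I$ is lower semicontinuous.

It remains to prove \eqref{LB} and the strict inequality off $S$.

\paragraph{The two types of resolvent.}
For $\zeta\notin S$, let $R=(\zeta-a-b)^{-1}$ and $g=\tau(R)$. Let $R_a$ and $R_b$ be the conditional expectations of $R$ onto $W^*(a)$ and $W^*(b)$. All of these are holomorphic in $\zeta$. The next lemma adapts the Schwinger--Dyson proof of subordination~\cite{Vo,PV}. It needs no continuation from infinity, so it applies in holes.

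\begin{lemma}\label{lem:res}
Let $\zeta\notin S$.
\begin{itemize}
\item \textbf{Type 1.} If $g\ne0$, then $R_a=(\omega_a-a)^{-1}$ and $R_b=(\omega_b-b)^{-1}$, for scalars with $\omega_a+\omega_b-\zeta=F:=1/g$.
\item \textbf{Type 2.} If $g=0$, then $R_a=0$ or $R_b=0$. If $R_a=0$, then $R_b=(\omega_b-b)^{-1}$ with $\omega_b=\zeta-\tau(a)$, and symmetrically.
\end{itemize}
Let $\RR=(\zeta-\M)^{-1}$, and define $\RR_a,\RR_b$ by putting $\A,\B$ in place of $a,b$ in these formulas. For deterministic bounded vectors $x,y$, the four quantities
\[
\langle x,(\RR-\RR_a)y\rangle,\qquad\langle x,(\U^*\RR\U-\RR_b)y\rangle,\qquad\langle x,\RR\U y\rangle,\qquad\langle x,\U^*\RR y\rangle
\]
tend to $0$ in probability.
\end{lemma}

\begin{proof}
Let $\partial$ be the derivation with $\partial f=0$ for $*$-polynomials $f$ in $a$, and $\partial f=f\otimes1-1\otimes f$ for $*$-polynomials $f$ in $b$. Freeness gives $(\tau\otimes\tau)\partial=0$, as one checks on alternating centered words.

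Put $T=\zeta-a-b$ and $p_n=cT^*\sum_{k<n}(1-cTT^*)^k$, with $c>0$ small. Then $Tp_n=1-(1-cTT^*)^n$. So $p_n\to R$, and $\partial(Tp_n)\to0$ in the projective tensor norm. By the Leibniz rule, $\partial p_n\to Rb\otimes R-R\otimes bR$. We may therefore use $(\tau\otimes\tau)\partial=0$ with this value for $\partial R$.

Apply the identity to $Rf$, with $f$ a $*$-polynomial in $a$. It gives $\tau(Rb)\tau(Rf)=g\,\tau(bRf)$. Since $bR=(\zeta-a)R-1$, we get
\[
(u_a-ga)R_a=g,\qquad u_a:=1+\tau(aR).
\]
The same holds for $b$, and $u_a+u_b=1+g\zeta$. If $g\ne0$, take $\omega_a=u_a/g$ and $\omega_b=u_b/g$. One-sided inverses are two-sided in a finite algebra, so this proves the first item.

If $g=0$, then $u_a$ or $u_b$ is nonzero, so $R_a$ or $R_b$ vanishes. Suppose that $R_a=0$. Apply the identity to $aRf$, with $f$ a $*$-polynomial in $b$:
\[
\tau(aRb)\tau(Rf)-\tau(aR)\tau(bRf)+\tau(aRf)-\tau(aR)\tau(f)=0 .
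\]
Here $\tau(aR)=0$ and $\tau(aRb)=\tau(aR(\zeta-a))-\tau(a)=-\tau(a)$. Thus $\tau(aRf)=\tau(a)\tau(Rf)$. With $aR=(\zeta-b)R-1$, this says that $(\zeta-\tau(a)-b)R_b=1$.

For the last claim, (F3) shows that $p_n(\A,\U\B\U^*)$ approximates $\RR$ in norm with probability tending to one. By (F1), its matrix elements concentrate around their means. The means of the last two quantities, with $p_n$ in place of $\RR$, vanish by the symmetry $\U\mapsto e^{it}\U$.

By the Weingarten formula~\cite{CS}, $\E\,p_n(\A,\U\B\U^*)$ is a linear combination of finitely many words in $\A,\A^*$, with coefficients that converge as $N\to\infty$. Call the limiting polynomial $\hat p_n$. By asymptotic freeness, $\hat p_n(a)$ is the conditional expectation of $p_n$ onto $W^*(a)$. Strong convergence then gives
\[
\|\hat p_n(\A)-\RR_a\|\to\|\hat p_n(a)-R_a\|\le\|p_n-R\|.
\]
This handles the first quantity, and the second is symmetric.
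\end{proof}

Fix an open disk $\Delta\subset\C\setminus S$. If $g\not\equiv0$ on $\Delta$, we say that $\Delta$ has type 1, and we let $\Delta'$ be $\Delta$ without the zeros of $g$. Otherwise $\Delta$ has type 2, and we let $\Delta'=\Delta$. In that case the sets $\{R_a=0\}$ and $\{R_b=0\}$ are closed, disjoint and cover $\Delta$. The problem is symmetric in $a$ and $b$, so we assume that $R_a\equiv0$.

\paragraph{From an approximate eigenvector to an eigenvalue.}
Let $D_a$ and $D_b$ be densities with means $m_a,m_b$ and the same variance $s>0$. Assume that $z=m_a+m_b\in\Delta$. For $\zeta\in\Delta'$, put
\[
r_a=\tau(D_aR_a),\qquad c_a=s^{-1}\tau\bigl(D_a(a-m_a)^*R_a\bigr),
\]
and define $r_b,c_b$ in the same way. Define the holomorphic function
\begin{equation}\label{defd}
d(\zeta)=\begin{cases}r_ac_b+r_bc_a-Fc_ac_b&\text{in type 1},\\ r_b-\lambda_ac_b&\text{in type 2},\end{cases}
\end{equation}
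where $\lambda_a=s^{-1}\tau\bigl(D_a(a-m_a)^*(a-\tau(a))(a-m_a)\bigr)$.

\begin{lemma}\label{lem:plant}
Assume that $d\not\equiv0$. There are $\eps_0>0$, $N_0$, and neighborhoods $\mathcal U_a,\mathcal U_b$ of $D_a,D_b$ with the following property. Suppose that $N\ge N_0$, that $v$ and $w$ have profiles in $\mathcal U_a$ and $\mathcal U_b$, and that the unit vector $\theta\perp v$ gives \eqref{decomp} norm at most $\eps_0$. Then
\[
\PP(\M\text{ has an eigenvalue in }\Delta\mid\U w=v,\ \U w'=\theta)\ge1/2 .
\]
\end{lemma}

\begin{proof}
If the lemma fails, there is a sequence of counterexamples $(v,w,\theta)$ along which $N\to\infty$, the profiles tend to $D_a,D_b$, and $\|(\M-z)v\|\to0$. We prove the following claim along this sequence.
\begin{quote}
If $\zeta\in\Delta'\setminus\{z\}$ and $d(\zeta)\ne0$, then $\smin(\zeta-\M)\ge c(\zeta)>0$ with conditional probability tending to one.
\end{quote}
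The claim suffices. Indeed, take a small circle around $z$ made of such points. Since $\smin(\zeta-\M)$ is $1$-Lipschitz in $\zeta$, a finite covering bounds the resolvent on the circle, with probability tending to one. But $\smin(z-\M)\to0$. By the maximum principle, the circle must then enclose an eigenvalue.

\emph{The conditional law.} Consider the $N\times2$ isometries $X=(v,\theta)$ and $Y=(w,w')$. Let $\U_0$ be Haar, and put $\Xi=\U_0Y-X$ and $\Gamma=1-X^*\U_0Y$. The matrix $\Gamma$ is almost surely invertible and tends to $1$ in probability. Since $\Xi^*\Xi=\Gamma+\Gamma^*$ and $\Xi^*\U_0Y=\Gamma$, the matrix
\[
\U=(1-\Xi\Gamma^{-1}\Xi^*)\U_0=:\U_0+\Xi L
\]
is unitary and satisfies $\U Y=X$. Its law is invariant under right multiplication by unitaries fixing $Y$, so it is the conditional Haar law. Also $\|L\|\le4$ with probability tending to one.

\emph{Reduction to four equations.} Let $x$ be any unit vector. Put $\rho=(\zeta-\M)x$, $y=\U^*x$, $f_0=Ly$ and $f_1=L\B y$. Let $\RR_0=(\zeta-\A-\U_0\B\U_0^*)^{-1}$. Applying $\U=\U_0+\Xi L$ to $y$ and to $\B y$ gives
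\begin{equation}\label{solve}
x+Xf_0=\U_0(y+Yf_0)=\RR_0\bigl(\rho+(\zeta-\A)Xf_0-Xf_1+\U_0(Yf_1-\B Yf_0)\bigr).
\end{equation}
From $\U Y=X$ we also have
\begin{equation}\label{constr}
X^*x=Y^*y,\qquad X^*(\zeta-\A)x=Y^*\B y+X^*\rho .
\end{equation}
Insert \eqref{solve} in \eqref{constr} and use Lemma~\ref{lem:res} for $\RR_0$. Only finitely many deterministic test vectors occur, and $f_0,f_1\in\C^2$ are bounded. So, up to errors $O(\|\rho\|)+o(1)$ that are uniform in $x$, we may make in \eqref{constr} the replacements
\begin{equation}\label{repl}
x\to\RR_a\bigl((\zeta-\A)Xf_0-Xf_1\bigr)-Xf_0,\qquad y\to\RR_b(Yf_1-\B Yf_0)-Yf_0 .
\end{equation}
This gives four linear equations for $(f_0,f_1)$, and we show below that their coefficients converge. Suppose that the limiting homogeneous system has only the zero solution. Then $\|f_0\|+\|f_1\|\le C\|\rho\|+o(1)$. By \eqref{solve} and (F3), $1=\|x\|\le C'\|\rho\|+o(1)$, which is the claim.

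\emph{The limiting coefficients.} By \eqref{decomp}, $\|\theta-v'\|\to0$. Hence $X^*p(\A)X\to\Psi_a(p(a))$ for polynomials and resolvents $p$, where
\[
\Psi_a(f)_{ij}=\tau(D_a\,a_i^*fa_j),\qquad a_1=1,\quad a_2=(a-m_a)/\sqrt s .
\]
The same holds for $Y$ and $\Psi_b$, with $b_2=-(b-m_b)/\sqrt s$. Put $G_a=\Psi_a(R_a)$ and $G_b=\Psi_b(R_b)$. Introduce the column vectors $e=(1,0)$, $n_a=(\omega_a-m_a,-\sqrt s)$ and $n_b=(\omega_b-m_b,\sqrt s)$. Then
\begin{equation}\label{Grel}
G_an_a=e,\qquad G_ae=(r_a,\sqrt s\,c_a),\qquad G_bn_b=e,\qquad G_be=(r_b,-\sqrt s\,c_b).
\end{equation}
In type 2, only the relations for $b$ are used.

\emph{First case: type 1.} Set $k_a=(\zeta-\omega_a)f_0-f_1$ and $k_b=f_1-\omega_bf_0$. This change of variables is invertible, because $F\ne0$. The replacements \eqref{repl} read $x\to\RR_aXk_a$ and $y\to\RR_bYk_b$. The limiting system is
\[
G_ak_a=G_bk_b,\qquad k_a+k_b=F\,G_ak_a .
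\]
Write $k_a=\alpha n_a+\alpha'e$ and $k_b=\beta n_b+\beta'e$. By \eqref{Grel}, three of the four equations say that
\[
\alpha'c_a+\beta'c_b=0,\qquad \alpha'r_a-\beta'r_b=\beta-\alpha=F\alpha'c_a .
\]
This is a system for $(\alpha',\beta')$ with determinant $\pm d(\zeta)\ne0$. So $\alpha'=\beta'=0$ and $\alpha=\beta$. The last equation becomes $\alpha(\zeta-z)=0$, so $\alpha=0$.

\emph{Second case: type 2.} Now $x\to-Xf_0$ and $y\to\RR_bYk_b$, with $k_b$ as above. The limiting system is
\[
f_0=-G_bk_b,\qquad k_b=\Psi_a(a-\tau(a))\,G_bk_b .
\]
The matrix $\Psi_a(a-\tau(a))$ has first column $(m_a-\tau(a),\sqrt s)$ and lower right entry $\lambda_a$. With $k_b=\beta n_b+\beta'e$, the second component of the last equation gives $\beta'd(\zeta)=0$. The first component then gives $\beta(\zeta-z)=0$. So $k_b=0$, and $f_0=f_1=0$.
\end{proof}

\paragraph{Removing the degeneracy.}
The hypothesis $d\not\equiv0$ can fail. For instance, $r_b\equiv c_b\equiv0$ in type 2 when $b=\sigma u$ and $D_b=1$. We show that it can always be restored at an arbitrarily small cost.

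\begin{lemma}\label{lem:nondeg}
Let $z_0$ be the center of $\Delta$, and assume that $V(z_0)<\infty$. For all small $\kappa>0$, there are densities $D_a,D_b$ with a common variance $s>0$ such that $|m_a+m_b-z_0|<2\kappa$, $d\not\equiv0$, and
\[
W:=-\tau\log D_a-\tau\log D_b+\log s\le V(z_0)+2\kappa .
\]
\end{lemma}

\begin{proof}
Let $(m,s_0)$ attain \eqref{defV} at $z_0$. Apply Lemma~\ref{lem:J}(d) to $a$ at $(m,s_0)$ and to $b$ at $(z_0-m,s_0)$, and take the larger $s_1$. We obtain norm-open sets of densities $\mathcal D_a$ and $\mathcal D_b$, each mapped onto $(s_1,s_0)$ by the variance. Any pair from these sets with equal variances meets all the requirements, except perhaps $d\not\equiv0$.

Call $b$ \emph{quadratic} if $b^2-t_bb$ is a scalar for some $t_b\in\C$. In that case $(\omega_b-b)^{-1}$ is a nonzero multiple of $\omega_b-t_b+b$. So $c_b\ne0$ and $r_b=c_b(\omega_b-t_b+m_b)$. In type 2, $b$ cannot be quadratic, since $\tau(R_b)=0$ for an open set of values of $\omega_b$. In type 1, if $a$ and $b$ are both quadratic, then
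\[
d=c_ac_b\,(\zeta+m_a+m_b-t_a-t_b)\not\equiv0 .
\]
By the symmetry of type 1, we may now assume that $b$ is not quadratic.

Fix $\zeta\in\Delta'$ and $D_a\in\mathcal D_a$. In type 1 we choose $D_a$ with $r_a\ne0$, which is possible because $\mathcal D_a$ is open and $R_a\ne0$. Let $s=s(D_a)$. By \eqref{defd}, $d(\zeta)=\lambda_1r_b+\lambda_2c_b$, where $(\lambda_1,\lambda_2)\ne(0,0)$ does not depend on $D_b$.

Pick $D\in\mathcal D_b$ with $s(D)=s$, and put $h=|b-m(D)|^2$. The element $h$ is not a scalar. Otherwise every state would have variance at most $s$, while $\mathcal D_b$ contains larger variances. Let $\mathcal H$ be the real span of the centered real and imaginary parts of $b$, $b^*b$, $R_b$ and $b^*R_b$. For $H\in\mathcal H$ and $\psi=\tau((D+H)\,\cdot)$, consider the two quadratic polynomials
\begin{align*}
\Sigma(H)&=s(\psi)-s=\tau(Hh)-|\tau(Hb)|^2,\\
P(H)&=\lambda_1\psi(R_b)+\lambda_2s^{-1}\bigl(\psi(b^*R_b)-\psi(b^*)\psi(R_b)\bigr).
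\end{align*}
Near $0$, the set $\{\Sigma=0\}$ is a connected analytic hypersurface. On it, $D+H\in\mathcal D_b$, and $P(H)$ is the value of $d(\zeta)$ for $D_b=D+H$.

Suppose that $P$ vanishes on this hypersurface near $0$. Then, for some $\lambda\in\C$, the polynomial $P-\lambda\Sigma$ has zero value and zero gradient at $0$. It therefore equals its quadratic part:
\[
P(H)-\lambda\Sigma(H)=\tau(Hb^*)\;\tau\bigl(H(\lambda b-\lambda_2s^{-1}R_b)\bigr).
\]
By analyticity, one of the two linear factors vanishes on the hypersurface near $0$. There are two possibilities.

If that factor is not identically zero on $\mathcal H$, the hypersurface coincides near $0$ with its tangent hyperplane. Then $\tau(Hh)=0$ implies $\tau(Hb)=0$. So $b=\alpha+\beta h$ with $\beta\ne0$, and the relation $h=|\alpha-m(D)+\beta h|^2$ shows that $b$ is quadratic.

If that factor is identically zero, it is the second one, because $b$ is not a scalar. Thus $\lambda b-\lambda_2s^{-1}R_b$ is a scalar. If $\lambda_2\ne0$, then $R_b\in\operatorname{span}(1,b)$ and $b$ is quadratic. If $\lambda_2=0$, then $\lambda=0$, so $P=\lambda_1\psi(R_b)$ has zero gradient. This makes $R_b$, and hence $b$, a scalar.

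Each possibility is a contradiction. So some $D_b=D+H$ has variance $s$ and $d(\zeta)\ne0$.
\end{proof}

\paragraph{The lower bound.}
Let $z_0\in O$ with $V(z_0)<\infty$, and let $\Delta\subset O$ be a disk centered at $z_0$. Take $D_a,D_b$ from Lemma~\ref{lem:nondeg}, and put $z=m_a+m_b$. Let $G$ be the event that $\M$ has an eigenvalue in $\Delta$. For $\eps\le\eps_0$ and large $N$, Lemma~\ref{lem:plant} gives
\[
\E[\mathbf 1_GZ_\eps]\ge\tfrac12\,\E\bigl[\mathbf 1\{\text{the profiles of }v,w\text{ lie in }\mathcal U_a,\mathcal U_b\}\,\pi_\eps(v,w)\bigr].
\]
Shrink the neighborhoods so that \eqref{pilow} applies, and use Lemma~\ref{lem:J}(b). This verifies the hypothesis of \eqref{transfer}, with the $W$ of Lemma~\ref{lem:nondeg}. Hence
\[
\liminf_N\frac1N\log\PP(G)\ge\ell(z)-V(z_0)-2\kappa .
\]
Since $\ell$ is continuous at $z_0$, letting $\kappa\to0$ proves \eqref{LB}.

Finally, let $z\notin S$. The function $\U\mapsto\smin(\M-z)$ is $2\|\B\|$-Lipschitz. By (F3) and (F1), a small disk around $z$ contains an eigenvalue with probability at most $e^{-cN}$ for large $N$. Comparing with \eqref{LB} gives $I(z)\ge c>0$. This completes the proof of Result~\ref{res1}.\qed

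\subsection{Proof of Result~\ref{res2}}\label{app2}

The matrix $\mathbf E_\gamma$ is rotationally invariant and converges strongly almost surely~\cite{HT}. Conditioning on its orbit shows that (F3) and Lemma~\ref{lem:res} remain true. Gaussian concentration replaces (F1) and gives (F2). It also shows that $\PP(\|\M\|>t)$ decays at an arbitrarily large exponential rate when $t$ is large. Lemmas~\ref{lem:J}, \ref{lem:vol} and~\ref{lem:res} did not use that $a$ is non-scalar.

\paragraph{Counting approximate eigenvectors.}
Fix a unit vector $v$. The variable $\langle v,\mathbf E_\gamma v\rangle$ has density proportional to $e^{-NQ_\gamma}$. The component of $\mathbf E_\gamma v$ in $v^\perp$ is an independent complex Gaussian vector with covariance $1/N$. Multiplying the density by the volume of a ball of radius $\eps$ in $\C^N$, we find, uniformly in $v$,
\begin{equation}\label{gaussball}
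\frac1N\log\PP(\|(\M-z)v\|\le\eps)=\log\frac{\eps^2}{\sigma^2}+1-\frac{s_\A+Q_\gamma(z-m_\A)}{\sigma^2}+O(\eps)+o(1).
\end{equation}
By Lemma~\ref{lem:J}(c) and Varadhan's lemma, $N^{-1}\log(\eps^{-2N}\E Z_\eps)=-V(z)+O(\eps)+o(1)$ for every $z$, with $V$ the continuous function \eqref{VG}. As in Appendix~\ref{app1}, Lemma~\ref{lem:vol} then gives \eqref{pseudo} for every $z$, the bound \eqref{UB}, the inequality $V\ge\ell$, and equality on $S$.

\paragraph{The lower bound.}
Let $\Delta\subset O$ be a disk centered at $z$. We first check that $R_a\not\equiv0$ on $\Delta$. Otherwise, by Lemma~\ref{lem:res}, the Cauchy transform of $b$ would vanish on an open subset of the resolvent set of $b$. But the spectrum of $b$ is a filled ellipse~\cite{BL,HH}. So this resolvent set is connected, and the transform is nonzero near infinity.

Given $\kappa>0$, Lemma~\ref{lem:J}(a) provides a density $D$ with
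\[
W:=-\tau\log D+\frac{s(D)+Q_\gamma(z-m(D))}{\sigma^2}-1+\log\sigma^2<V(z)+\kappa .
\]
This condition is open in $D$. We may therefore also require that $d(\zeta):=\tau(DR_a(\zeta))$ is not identically zero on $\Delta$.

Take vectors $v$ whose profiles tend to $D$, and condition on values of $\M v$ with $\|(\M-z)v\|\to0$. The compression $\M'$ of $\M$ to $v^\perp$ is independent of $\M v$, so its law is unchanged. In the unconditioned model, the Schur complement formula gives
\[
(\zeta-\M')^{-1}=\Bigl(\RR-\frac{\RR vv^*\RR}{\langle v,\RR v\rangle}\Bigr)\Big|_{v^\perp},
\]
and $\langle v,\RR v\rangle\to d(\zeta)$ by Lemma~\ref{lem:res}. So if $d(\zeta)\ne0$, this inverse is bounded with probability tending to one.

Under the conditioning, the row $v^*\M$ is also bounded with probability tending to one. Indeed, on $v^\perp$ the vector $\mathbf E_\gamma^*v$ equals $\gamma\mathbf E_\gamma v$ plus an independent Gaussian vector with covariance $(1-\gamma^2)/N$. Up to an error $o(1)$ in norm, $\zeta-\M$ is thus block triangular, with diagonal blocks $\zeta-z$ and $\zeta-\M'$ and a bounded off-diagonal block. Hence $\smin(\zeta-\M)\ge c(\zeta)>0$ with probability tending to one, whenever $\zeta\ne z$ and $d(\zeta)\ne0$.

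This is the claim in the proof of Lemma~\ref{lem:plant}. By the same maximum principle argument, $\Delta$ contains an eigenvalue with conditional probability at least $1/2$, provided that $N$ is large, the profile of $v$ is near $D$, and $\|(\M-z)v\|$ is small. Lemma~\ref{lem:J}(b), \eqref{gaussball} and \eqref{transfer} now give \eqref{LB} as $\kappa\to0$. The inequality $V>\ell$ off $S$ follows from \eqref{LB}, (F3) and Gaussian concentration, as before.\qed

\end{document}
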